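# Blind Separation and Deconvolution of Dependent Sources in Unknown Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ stationary sources observed through an unknown multichannel filter, in Gaussian noise of unknown spectrum. The signs of the source samples are fair coin flips. Their magnitudes may depend on each other in any way, across sources and over time. We determine exactly which sources cannot be separated by any method. There are three obstructions: a Gaussian source with a random periodic gain, an elliptic or hyperbolic pair of samples, and an explicit list of mirror symmetries of at most four samples. In particular, a single source can be deconvolved unless it is white Gaussian noise times a random periodic gain. The classification needs no density, finite variance or ergodicity. We also give one contrast, independent of the source statistics, that is consistent and locally stable for separable sources.

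## I. Introduction and Background

In blind separation of convolutive mixtures we observe

$$X_t=\sum_{k\in\mathbb Z}\mathbf A_kS_{t-k}+N_t,\tag{1}$$

or $X=\mathbf AS+N$ for short. Here $S_t=[s_1(t),\dots,s_n(t)]^\intercal$ contains the sources, $X_t\in\mathbb R^m$ with $m\ge n$, and $N$ is noise. The goal is to find the channel $\mathbf A$ from $X$ alone, so that an equalizer can cancel crosstalk and intersymbol interference. The case $n=1$ is blind deconvolution.

When all source samples are independent, non-Gaussianity is what makes this possible. This holds for instantaneous mixtures [2], for a single filtered source [3], [4], and for multichannel filters [5], [6]. Related results allow Gaussian noise [7], [8].

Moustakides, Salib and Basioti [1] proposed that separation rests on symmetry rather than independence. They asked which dependent sources then take the place of the Gaussians. For two sources, an instantaneous mixture and no noise, they analyzed the recursions $\mathbf B_t=\mathbf B_{t-1}-\mu\mathbf H(\mathbf B_{t-1}X_t)\mathbf B_{t-1}$ and obtained the following answer.

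**Theorem 1** ([1]). *Let the joint density $\mathsf f(s_1,s_2)$ be even in each argument. Under the regularity and parity conditions of [1], no choice of $\mathbf H$ has a locally stable separating equilibrium if and only if $\mathsf f=\omega(K_1s_1^2+K_2s_2^2)$ for some function $\omega$ and constants $K_1,K_2>0$.*

This result concerns local stability within one family of algorithms. It does not say when the observations determine the channel, and it allows neither memory nor noise.

## II. Proposed Model

Fix $p\in(0,1]$. A *filter* is a two-sided sequence of real matrices with $\sum_k\|\mathbf A_k\|^p<\infty$. A *sample* is a variable $s_a=s_i(t)$, where $a=(i,t)$. A *model* is a triple $(\mathbf A,S,N)$ that satisfies the following assumptions.

**A1.** $S$ is strictly stationary and $\mathsf E|s_a|^p<\infty$. Its law does not change when the sign of any one sample is reversed.

**A2.** $\mathbf A$ is a filter, and $\mathbf{BA}=\mathbf I$ for some filter $\mathbf B$.

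**A3.** $N$ is stationary, zero-mean Gaussian and independent of $S$. Its spectrum is arbitrary and may be zero.

For $p=1$, Wiener's lemma shows that A2 means full column rank at every frequency. Rational channels of full column rank and without poles on the unit circle satisfy A2 for every $p$. Causality and minimum phase are not required.

Our results go in two directions.

- We give a necessary and sufficient condition on $S$ for the observations to determine the channel (Theorem 2). If no source belongs to an explicit Gaussian class, any ambiguity that remains is a finite impulse response (FIR) filter with an FIR inverse.
- We show that one contrast recovers the channel for all separable sources with finite mean and ergodic observations (Theorem 3).

Assumption A1 extends the quadrantal symmetry of [1] over time. It covers GARCH and stochastic volatility signals with symmetric shocks and no leverage, sources with a common envelope, and pulse-amplitude signals with coded amplitudes and random signs.

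The closest earlier results treat instantaneous mixtures without noise. Variance-dependent sources are studied in [9], [10]. Mesters and Zwiernik [11] identify the mixing matrix from a sign-invariant moment or cumulant tensor under a genericity condition, and [12] obtains generic identifiability under pairwise mean independence. For channels with memory, Velasco [6] weakens serial independence to independence up to order three or four. We know of no earlier exact classification for dependent sources in model (1).

Our method is to study hidden reflections. For reflections that preserve a norm, the alternative between finite Coxeter groups and full rotation groups is known [13], [14]. Those results do not apply here. Unknown noise rules out whitening, so the reflections need not preserve any norm, and noncompact groups do occur. Our counting argument uses traces of algebraic integers, a classical device [15].

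## III. Hidden Symmetries

### A. Symmetry up to a Gaussian Factor

For $\xi=(\xi_a)\in\ell^p$, the sum $\langle\xi,S\rangle=\sum_a\xi_as_a$ converges almost surely. The characteristic functional

$$\Phi(\xi)=\mathsf E\,e^{\mathrm i\langle\xi,S\rangle}$$

is real, continuous and positive near zero. The transpose of a filter is defined by $\langle\eta,\mathbf AS\rangle=\langle\mathbf A^\intercal\eta,S\rangle$, and it acts continuously on $\ell^p$.

We denote the unit sequences by $e_a$ and put $E_{ab}\xi=\xi_be_a$. The operator $v\otimes\ell$ maps $\xi$ to $\ell(\xi)v$. For a set $T$ of samples, $\xi_T$ is the part of $\xi$ on $T$, and $R_T$ reverses the signs on $T$. We write $R_a=R_{\{a\}}$, and $Z$ is the time shift.

Write $F\doteq F'$ if $F=F'e^q$ for a continuous real quadratic form $q$. A *symmetry* is a continuous linear map $G$, with continuous inverse, such that

$$\Phi\circ G=\Phi\,e^{q_G}\tag{2}$$

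for such a form $q_G$. The form is unique, because $\Phi$ is positive near zero. Symmetries form a group that contains $Z$ and every $R_a$. Let $\mathfrak g$ be the set of continuous finite-rank operators $K$ for which $e^{xK}$ is a symmetry for all real $x$.

**Lemma 1.**

*(a) If a symmetry $G$ acts only on a finite set $T$, that is, $G=G_T\oplus I$, then $q_G$ depends only on $\xi_T$.*

*(b) Within a finite-dimensional algebra of operators, an invertible limit of symmetries is a symmetry. The set $\mathfrak g$ is a Lie algebra. If $K\in\mathfrak g$ and $a\ne b$, then $K_{ab}E_{ab}+K_{ba}E_{ba}\in\mathfrak g$.*

*(c) Let $\Gamma$ be a compact group of symmetries acting only on a finite set $T$. There is a positive definite form $Q(\xi_T)$ such that $\Phi e^{-Q}$ is $\Gamma$-invariant. If $\Gamma$ contains all $R_a$ with $a\in T$, then $Q$ is diagonal.*

*Proof.* See the Appendix. ∎

### B. Continuous Symmetries

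Call source $i$ **periodically Gaussian** if the law of $S$ can be realized with

$$s_i(t)=\sigma(t)g(t),\qquad\sigma(t+h)=\sigma(t),\tag{3}$$

for some integer $h\ge1$. Here $g$ is i.i.d. $\mathcal N(0,1)$ and independent of the pair formed by $\sigma$ and the other sources. The gain $\sigma\ge0$ may be random and may depend on the other sources.

A sample is *free Gaussian* if it is Gaussian, possibly with variance zero, and independent of all other samples. By stationarity, its source then satisfies (3) with constant $\sigma$.

**Lemma 2.** *If a shear $I+cE_{ab}$, with $c\ne0$ and $a\ne b$, is a symmetry, then $s_a$ is free Gaussian.*

Let $\mathcal C=\{\cos\pi r:r\in\mathbb Q\}$. The next lemma produces a continuous family of symmetries from a single one.

**Lemma 3.** *Let a symmetry $G$ fix a closed subspace of codimension two pointwise. Suppose it acts on a complementary plane with determinant $1$ and trace $2\kappa$, where $\kappa\notin\mathcal C$. Then $G-G^{-1}\in\mathfrak g$.*

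Two distinct samples $a,b$ form a **conic pair** if

$$\Phi(\xi)=e^{-\beta_1\xi_a^2-\beta_2\xi_b^2}\,\omega\big(K_1\xi_a^2+K_2\xi_b^2,\ \eta\big),\qquad K_1K_2\ne0.\tag{4}$$

Here $\eta$ collects the remaining coordinates, $\omega$ is any function and the constants are real. The pair is elliptic if $K_1K_2>0$ and hyperbolic if $K_1K_2<0$.

**Lemma 4.**

*(a) The pair $a,b$ is conic if and only if $E_{ab}-\rho E_{ba}\in\mathfrak g$ for some $\rho\ne0$.*

*(b) If $a,b$ and $b,c$ are conic pairs and $a\neq c$, then so is $a,c$.*

*(c) If two samples of the same source form a conic pair, that source is periodically Gaussian.*

The proofs of Lemmas 2–4 are in the Appendix.

**Remark 1.** Hyperbolic solutions also arise in the proof of Theorem 1, where they are discarded because they cannot be densities. In (4) the Gaussian factor makes them legitimate, as Section VI shows.

### C. Reflections

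A *reflection* is a map $R=I-2u\otimes u^*$, where $u^*$ is a continuous linear functional with $u^*(u)=1$. Put $u_a^*=u^*(e_a)$ and $c_a=u_au_a^*$. A priori, infinitely many $c_a$ may be nonzero, and they may have either sign. Let $\tau=(1+\sqrt5)/2$.

**Lemma 5.** *Suppose no source is periodically Gaussian, and let the reflection $R$ be a symmetry. Then $u$ and $u^*$ have the same finite support $D$, and one of the following holds.*

*(i) $|D|\ge2$, the samples in $D$ come from different sources, and every two of them form a conic pair.*

*(ii) Up to order, $(c_a)_{a\in D}$ is one of*

$$(1),\quad(\cos^2\alpha,\sin^2\alpha)\ \text{with}\ \alpha\in\pi\mathbb Q,\quad\tfrac14(1,1,2),\quad\tfrac14(1,\tau^2,\tau^{-2}),\quad\tfrac14(1,1,1,1).$$

*Proof.* The idea is to compare $R$ with $R_TRR_T$ for every finite $T$. Either Lemma 3 applies to one of these products, or all the numbers $4\sum_{a\in T}c_a$ are algebraic integers whose conjugates lie in $[0,4]$. In the second case, averaging the conjugates leaves room for at most four samples. The Appendix gives the full argument. ∎

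## IV. Non-Separable Sources

A square filter is *trivial* if it only permutes the sources, delays each one and multiplies each by a nonzero constant. No blind method can resolve such filters.

**Definition.** *The sources $S$ are separable if, whenever a model $(\mathbf A,S,N)$ and a model $(\mathbf A',S',N')$ with $n$ sources give $X$ the same law, $\mathbf A'$ equals $\mathbf A$ times a trivial filter. Otherwise they are non-separable.*

Non-separability thus means that, for some noise, no method can determine the channel even from an infinite record.

Call a set of two, three or four samples a **mirror set** if the following holds. After these samples are multiplied by nonzero constants and an independent Gaussian variable is added to each, the law of the whole process is invariant under their reflection $I-2uu^\intercal$, where $u$ is one of

$$[\cos\alpha,\ \sin\alpha]^\intercal\ \text{with}\ \alpha\in\pi\mathbb Q\setminus\tfrac\pi2\mathbb Z,\qquad\tfrac12[1,\ \tau,\ \tau^{-1}]^\intercal,\qquad\tfrac12[1,1,1,1]^\intercal.\tag{5}$$

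These are mirrors of a regular polygon, the icosahedron and the 24-cell. The samples need not be simultaneous.

**Theorem 2.** *Sources satisfying A1 are non-separable if and only if at least one of the following holds.*

**C1.** *Some source is periodically Gaussian.*

**C2.** *Two samples of different sources form a conic pair.*

**C3.** *There is a mirror set whose samples all come from different sources.*

*Moreover, suppose only that C1 fails. Then any two models as in the Definition satisfy $\mathbf A=\mathbf A'\mathbf U$, where $\mathbf U$ and $\mathbf U^{-1}$ are FIR. Each output of $\mathbf U$ combines at most $\max(n,4)$ samples.*

*Proof.* Each sign change of $S'$ gives a reflection that is a symmetry of $\Phi$. Lemma 5 and time invariance then determine its form. The Appendix gives the details and constructs the alternative models. ∎

For one source, C2 and C3 are empty. The classical uniqueness theorem of blind deconvolution therefore survives arbitrary dependence of the magnitudes.

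**Corollary.** *A single source satisfying A1 can be deconvolved in unknown Gaussian noise if and only if it is not of the form (3). Among mixing sources, the only exception is white Gaussian noise.*

*Proof.* The first claim is Theorem 2 with $n=1$. In (3), $\sigma(t)^2$ is the limit of the averages of $s(t+kh)^2$ over $k$. It is invariant under the $h$-step shift, so mixing makes it deterministic. Stationarity then makes it independent of $t$. ∎

**Remark 2.** An FIR filter with an FIR inverse has a monomial determinant. For a square channel, failure of C1 therefore determines the determinant of the transfer function up to gain and delay, including its phase. This remains true under C2 or C3.

## V. Limits and Stability

Take $m=n$ and $p=1$. Let $\theta=(\mathbf B,r)$, where $\mathbf B$ is an invertible filter and $r(\eta)=\operatorname{Var}\langle\eta,N\rangle$ for a candidate noise $N$. The true value is $\theta_*=(\mathbf A^{-1},r_*)$. With $\Phi_X$ the characteristic functional of $X$, define

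$$F_\theta(\xi)=\Phi_X(\mathbf B^\intercal\xi)\,e^{r(\mathbf B^\intercal\xi)/2},$$

$$J(\theta)=\sum_{k\ge1}w_k\sum_{i=1}^n\big[F_\theta(R_{(i,0)}\xi^k)-F_\theta(\xi^k)\big]^2.\tag{6}$$

Here $\xi^1,\xi^2,\dots$ enumerates the finitely supported rational sequences, and $w_k=2^{-k}\exp(-\|\xi^k\|_1^3)$.

Let $X^{(M)}$ be the record $X_1,\dots,X_M$ padded with zeros. The empirical contrast $J_M$ is obtained by replacing $\Phi_X(\eta)$ with $M^{-1}\sum_{t=1}^M\cos\langle Z^t\eta,X^{(M)}\rangle$.

Some directions in $\theta$ only rescale the sources or move white Gaussian noise between a source and $N$. Accordingly, call a tangent $(\dot{\mathbf B},\dot r)$ at $\theta_*$ *trivial* if $\dot{\mathbf B}\mathbf A$ is a constant diagonal matrix and $\xi\mapsto\dot r(\mathbf A^{-\intercal}\xi)$ is a diagonal form.

**Theorem 3.**

*(a) Let $X$ be ergodic and $S$ separable. Let $\Theta\ni\theta_*$ be a set of parameters that is compact for $\ell^1$ convergence of $\mathbf B$ and pointwise convergence of the noise covariances. Almost surely, every limit point $(\mathbf B,r)$ of minimizers of $J_M$ over $\Theta$ has $\mathbf{BA}$ trivial.*

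*(b) Let $\theta$ range over an open subset of $\mathbb R^d$ containing $\theta_*$, with $\mathbf B$ continuously differentiable in $\ell^1$ and the noise covariances continuously differentiable in $\ell^\infty$. Suppose no nonzero direction gives a trivial tangent at $\theta_*$. If C1 and C2 fail, then for all small $\mu>0$ the point $\theta_*$ is a locally exponentially stable equilibrium of $\theta_t=\theta_{t-1}-\mu\nabla J(\theta_{t-1})$.*

*Proof.* See the Appendix. ∎

**Remark 3.** The stabilizing rule used to prove Theorem 1 is built from the unknown source density. The contrast (6) uses no such information. Part (b) also shows that C3 is invisible to a local analysis.

## VI. Examples

*A hyperbolic pair.* In the first example of [1], the vectors $S_t$ are equal mixtures of $\mathcal N(0,\operatorname{diag}(1,4))$ and $\mathcal N(0,\operatorname{diag}(4,1))$. They are separated there in the absence of noise. Take them i.i.d. in time. Their characteristic function is

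$$e^{-\frac54(\xi_1^2+\xi_2^2)}\cosh\tfrac34(\xi_1^2-\xi_2^2),$$

so C2 holds. To see the ambiguity, let

$$\mathbf L=\begin{bmatrix}\cosh x&\sinh x\\ \sinh x&\cosh x\end{bmatrix}.$$

For white noises, $S+N$ and $\mathbf LS+N'$ have the same law whenever $\operatorname{Cov}N'_t=\operatorname{Cov}N_t+\frac52(\mathbf I-\mathbf{LL}^\intercal)$. If $\operatorname{Cov}N_t$ is positive definite, this is a valid covariance for all small $x$. Arbitrarily weak noise of unknown covariance therefore makes this example non-separable.

*Spherical blocks in time.* Concatenate independent vectors that are uniform on a sphere in $\mathbb R^h$, with a uniform random offset, to form one stationary source. It is bounded and nonzero, so it is not of the form (3). It can be deconvolved for every $h$, although every block is elliptical.

*A source that looks Gaussian.* Form a source in the same way from blocks with density

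$$\Big(1+\prod_{j=1}^hf(x_j)\Big)\prod_{j=1}^h\frac{e^{-x_j^2/2}}{\sqrt{2\pi}}.$$

Here $h\ge2$, and $f$ is even, continuous, nonzero, bounded by one and of Gaussian mean zero. All moments of order below $2h$ agree with those of white Gaussian noise, so cumulants of these orders cannot reveal the channel. The marginal is $\mathcal N(0,1)$, which in (3) would force an i.i.d. Gaussian source. This source is not i.i.d. Gaussian, so the Corollary shows that it can be deconvolved.

*Mirror sets.* Two independent i.i.d. sources with the same symmetric law satisfy C3 with $\alpha=\pi/4$. Indeed, their sum and difference again satisfy A1. This ambiguity is a price of not assuming independence. The other two mirrors in (5) occur for i.i.d. vectors that are uniform on the vertices of a suitably oriented icosahedron or 24-cell.

## VII. Conclusion

For sign-symmetric sources we have classified all failures of blind identification under convolutive mixing and unknown Gaussian noise. Apart from periodically Gaussian sources, every obstruction is witnessed by at most four samples from different sources. Dependence within a single stream causes no other loss.

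The results do not cover channels that lose rank at some frequency. Theorem 3 also gives no bound on the cost of minimizing the contrast globally.

## Appendix

### Proof of Lemma 1

(a) The map $G$ commutes with $R_b$ for $b\notin T$, so $q_G$ is invariant under these flips. By continuity it is invariant under $R_{T^c}$. Hence $q_G(\xi)=q_G(\xi_T)+q_G(\xi_{T^c})$. The last term is zero because $G$ fixes $\xi_{T^c}$.

(b) Let $G_j\to G$. On some neighborhood of zero, $\Phi$ and all $\Phi\circ G_j$ exceed $1/2$. There the forms $q_{G_j}=\log(\Phi\circ G_j/\Phi)$ are uniformly bounded and converge. By homogeneity they converge everywhere to a continuous quadratic form, and (2) passes to the limit.

The identity and finitely many finite-rank operators generate a finite-dimensional algebra. The symmetries in it form a closed matrix group. Hence $\mathfrak g$ is closed under linear combinations and commutators. It is also closed under conjugation by symmetries.

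The map $K\mapsto\frac12(K-R_aKR_a)$ keeps precisely the entries with exactly one index equal to $a$. Applying it for $a$ and then for $b$ proves the last claim.

(c) The form $q_G$ is continuous in $G$, and $q_{GH}=q_G\circ H+q_H$. Its Haar average $\bar q$ therefore satisfies $\bar q=\bar q\circ H+q_H$. So $\Phi e^{\bar q}$ is invariant. Let $Q$ be $-\bar q$ plus a large multiple of a positive definite invariant form on $\mathbb R^T$. If both $\Phi$ and $\Phi e^{-Q}$ are invariant under all flips, so is $Q$, which is then diagonal. ∎

### Proof of Lemma 2

Let $G=I+cE_{ab}$. By Lemma 1(a), and since $G$ fixes the hyperplane $\xi_b=0$, we have $q_G=\xi_b(\alpha\xi_a+\beta\xi_b)$. Put $\lambda=-\alpha/c$ and $F=\Phi e^{\lambda\xi_a^2/2}$. Then $F\circ G=Fe^{\beta'\xi_b^2}$ for some $\beta'$.

At $\xi=y(e_b-\frac c2e_a)$ we have $G\xi=R_a\xi$. Taking $y$ small gives $\beta'=0$. Thus $F$ is periodic in $\xi_a$ with period $c\xi_b$. In particular,

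$$F\big(xe_a+\tfrac{x}{ck}e_b\big)=F\big(\tfrac{x}{ck}e_b\big).$$

Letting $k\to\infty$ gives $F(xe_a)=1$, so $s_a\sim\mathcal N(0,\lambda)$.

Now fix the other coordinates, with $\xi_b\ne0$. Since $s_a$ is Gaussian, $\Phi$ extends to an entire function of $\xi_a=x+\mathrm iy$, and $|\Phi|\le\mathsf Ee^{-ys_a}=e^{\lambda y^2/2}$. Hence $|F|\le e^{\lambda x^2/2}$.

The function $F$ is entire, has a real period and is bounded on vertical strips. By Liouville's theorem it is constant in $\xi_a$. Continuity extends this to $\xi_b=0$. Therefore $\Phi(\xi)=e^{-\lambda\xi_a^2/2}\Phi(\xi-\xi_ae_a)$, as claimed. ∎

### Proof of Lemma 3

If $|\kappa|<1$, then $G$ acts on the plane as a conjugate of an irrational rotation. Its powers are dense in a circle group whose generator is proportional to $G-G^{-1}$. Lemma 1(b) applies.

If $|\kappa|>1$, then $H=G^2$ has eigenvalues $\lambda>1$ and $1/\lambda$, with eigenvectors $v_+$ and $v_-$. Write $\xi=xv_++yv_-+\eta$, with $\eta$ in the fixed subspace. The form $q_H$ vanishes on that subspace, so

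$$q_H=\alpha_1x^2+\alpha_2y^2+\gamma xy+x\ell_1(\eta)+y\ell_2(\eta)$$

with $\ell_1,\ell_2$ linear. Define

$$Q=\frac{\alpha_1x^2}{\lambda^2-1}+\frac{\alpha_2y^2}{\lambda^{-2}-1}+\frac{x\ell_1(\eta)}{\lambda-1}+\frac{y\ell_2(\eta)}{\lambda^{-1}-1}.\tag{7}$$

Then $F=\Phi e^{-Q}$ satisfies

$$F(\lambda x,y/\lambda,\eta)=F(x,y,\eta)\,e^{\gamma xy}.$$

Iterating on the two axes and using continuity at zero gives $F(x,0,0)=F(0,y,0)=1$. So each of $\langle v_\pm,S\rangle$ is Gaussian. By the Cauchy–Schwarz inequality the pair has all joint exponential moments. Hence $F$ is entire in $(x,y)$ for each $\eta$.

Comparing the coefficients of $xy$ at $\eta=0$ gives $\gamma=0$. The coefficient of $x^jy^k$ is then unchanged by multiplication by $\lambda^{j-k}$, so it vanishes unless $j=k$. Thus $F$ depends only on $xy$ and $\eta$.

All maps $(x,y)\mapsto(e^zx,e^{-z}y)$ with real $z$ are therefore symmetries. Their generator is proportional to $G-G^{-1}$. ∎

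### Proof of Lemma 4

(a) The operator $K=E_{ab}-\rho E_{ba}$ generates maps that preserve $\rho\xi_a^2+\xi_b^2$. So (4) implies $K\in\mathfrak g$ with $\rho=K_1/K_2$.

Conversely, let $K\in\mathfrak g$, and let $\Gamma$ be generated by $R_a$, $R_b$ and the maps $e^{xK}$. We need a diagonal form $Q(\xi_a,\xi_b)$ that makes $\Phi e^{-Q}$ invariant under $\Gamma$. For $\rho>0$, Lemma 1(c) supplies it.

For $\rho<0$, take (7) with $G=e^K$. This form depends only on $\xi_a,\xi_b$ by Lemma 1(a), and $\Phi e^{-Q}$ is invariant under all $e^{xK}$. Since $R_aKR_a=-K$, the form $Q\circ R_a$ has the same property. So does the average of the two forms, which is diagonal.

The group $\Gamma$ is transitive on each nonzero level set of $\rho\xi_a^2+\xi_b^2$. Every orbit in the zero level has the origin in its closure. This gives (4).

(b) This follows from (a) and

$$[E_{ab}-\rho E_{ba},\ E_{bc}-\rho'E_{cb}]=E_{ac}-\rho\rho'E_{ca}.\tag{8}$$

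(c) Let the pair belong to source $i$ and have lag $h$. For any $t$, put $a_k=(i,t+kh)$. Stationarity and (8) give

$$E_{a_0a_k}-\rho^kE_{a_ka_0}\in\mathfrak g\qquad(k\ne0).$$

Doubling $h$ if necessary, we may assume $\rho>0$.

Suppose $\rho\neq1$. A quarter turn of this group sends $e_{a_0}$ to $\rho^{k/2}e_{a_k}$, up to sign. By Lemma 1(a), for $\eta$ vanishing at $a_0$ and $a_k$,

$$\Phi(\eta+x\rho^{k/2}e_{a_k})=\Phi(\eta+xe_{a_0})\,e^{\alpha_kx^2}.$$

Let $|k|\to\infty$ in the direction in which $\rho^k\to0$. The case $\eta=0$ shows that $\alpha_k$ has a limit $\alpha$. For finitely supported $\eta$ with $\eta_{a_0}=0$, we obtain $\Phi(\eta+xe_{a_0})=\Phi(\eta)e^{-\alpha x^2}$. So $s_{a_0}$ is free Gaussian.

Suppose $\rho=1$. Then (4) holds for $a_0,a_1$ with $K_1=K_2$. Stationarity gives $\Phi(xe_{a_0})=\Phi(xe_{a_1})$, hence $\beta_1=\beta_2$. The law of $S$ is thus exactly invariant under rotations of each pair $a_k,a_{k+1}$. These rotations and the flips generate all orthogonal maps of finitely many samples in the class $\{a_k\}$.

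Consequently, given all samples outside this class, the class is spherically symmetric. We now use the following theorem [16]: an infinite sequence with spherically symmetric finite-dimensional laws is i.i.d. $\mathcal N(0,V)$ conditionally on a random variable $V\ge0$. Necessarily $V$ is the limiting mean square of the sequence.

Apply this theorem conditionally to the $h$ residue classes $T_1,\dots,T_h$ in turn. Each $V_j$ is a function of its own class, so

$$\Phi(\xi)=\mathsf E\Big[\exp\Big(-\tfrac12\sum_{j=1}^hV_j\|\xi_{T_j}\|_2^2+\mathrm i\langle\eta,S\rangle\Big)\Big],$$

where $\eta$ is the part of $\xi$ on the other sources. This is (3). ∎

### Proof of Lemma 5

*Step 1: The supports agree.* Let $G=(R_aR)^2$. If $u_a\ne0=u_a^*$, then $G=I-4u_a\,e_a\otimes u^*$. Choose $b$ with $u_b^*\ne0$. Then

$$GR_bG^{-1}R_b=I-8u_au_b^*E_{ab}.$$

If $u_a=0\ne u_a^*$, choose $b$ with $u_b\ne0$. The same product then equals $I+8u_a^*u_bE_{ba}$.

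In both cases Lemma 2 gives a free Gaussian sample, contrary to the hypothesis. So $u$ and $u^*$ have a common support $D$, and $c_a\neq0$ on $D$.

*Step 2: The continuous case.* For finite $T\subset D$, split $u=v+w$ and $u^*=v^*+w^*$ into their parts on and off $T$. Put $c_T=\sum_{a\in T}c_a$. Then $v^*(v)=c_T$, $w^*(w)=1-c_T$ and

$$\tilde R=R_TRR_T=I-2(w-v)\otimes(w^*-v^*).\tag{9}$$

Suppose $1-2c_T\notin\mathcal C$ for some $T$. In particular, $c_T\notin\{0,\frac12,1\}$. The symmetry $G=\tilde RR$ fixes $\ker v^*\cap\ker w^*$ pointwise. On the complementary plane spanned by $v,w$ it has determinant $1$ and half-trace $2(1-2c_T)^2-1\notin\mathcal C$. Lemma 3 gives

$$G-G^{-1}=8(1-2c_T)(w\otimes v^*-v\otimes w^*)\in\mathfrak g.$$

By Lemmas 1(b) and 4(a), every $a\in T$ forms a conic pair with every $b\in D\setminus T$. Both sets are nonempty, so Lemma 4(b) makes all pairs in $D$ conic. By Lemma 4(c), the samples in $D$ come from different sources. This is (i).

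*Step 3: The discrete case.* Otherwise, for every finite $T\subset D$ we have $4c_T=2-\zeta-\zeta^{-1}$, where $\zeta$ is a root of unity of some order $k$.

Let $\operatorname{av}(x)$ be the average of the Galois conjugates of an algebraic number $x$. This is the normalized field trace, so it is additive. There are $\varphi(k)$ primitive $k$th roots of unity, and their sum is the Möbius function $\mu(k)$. Hence

$$\operatorname{av}(4c_T)=2-2\mu(k)/\varphi(k)\le4.$$

For $T=\{a\}$ we have $k\ge2$, since $c_a\ne0$. The only integers $k\geq2$ with $\mu(k)=1$ and $\varphi(k)\le4$ are $6$ and $10$. There are therefore three possibilities:

- $k=6$, with $4c_a=1$ and average $1$;
- $k=10$, with $4c_a=\tau^{\pm2}$ and average $3/2$;
- any other $k$, with average greater than $3/2$.

Additivity gives $|T|\le4$ for every $T$. Thus $|D|\le4$, and the numbers $4c_a$ sum to $4$, as do their averages.

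If $|D|=4$, all $4c_a$ equal $1$. If $|D|=3$, at least one equals $1$, and the other two sum to $3$. These two are either $1$ and $2$, or they both have average $3/2$ and equal $\tau^2$ and $\tau^{-2}$. If $|D|=2$, the half-angle formula gives the stated form. If $|D|=1$, then $c_a=1$. This is (ii). ∎

### Proof of Theorem 2

*Step 1: Two models differ by an invertible filter.* Assume that C1 fails. Take two models with the same observations, and let $\mathbf B,\mathbf B'$ be left inverses of their channels. With $\Phi'$ the characteristic functional of $S'$, we have

$$\Phi\circ\mathbf A^\intercal\doteq\Phi'\circ\mathbf A'^\intercal.\tag{10}$$

Let $\mathbf A'^\intercal\eta=0$ and $v=\mathbf A^\intercal\eta$. Evaluating (10) at $\mathbf B^\intercal\xi+x\eta$ and at $\mathbf B^\intercal\xi$ gives $\Phi(\xi+xv)\doteq\Phi(\xi)$ as functions of $(\xi,x)$. The same relation holds for $R_av$, and hence for $v-R_av=2v_ae_a$.

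If $v_a\ne0$, substituting $x=\xi_b$ for some $b\ne a$ produces a shear symmetry. Lemma 2 would then give C1. Thus $v=0$.

Since $\mathbf A'^\intercal$ annihilates the range of $I-\mathbf B'^\intercal\mathbf A'^\intercal$, so does $\mathbf A^\intercal$. Therefore

$$\mathbf A^\intercal=W\mathbf A'^\intercal,\qquad W=\mathbf A^\intercal\mathbf B'^\intercal.$$

The square filter $W$ has the right inverse $\mathbf A'^\intercal\mathbf B^\intercal$. Scalar filters form a commutative ring, so $W$ is invertible. Put $\mathbf U=W^\intercal$. By (10), $\Phi'\doteq\Phi\circ W$, and hence

$$WR_eW^{-1}\ \text{is a symmetry for every sample }e.\tag{11}$$

The next two steps use only (11) and the invertibility of the filter $W$.

*Step 2: Finite memory.* The reflection in (11) is $I-2u\otimes u^*$, where $u$ is column $e$ of $W$ and $u^*$ is row $e$ of $W^{-1}$. By Lemma 5, their common support $D$ has at most $\max(n,4)$ elements. This proves the last statement of the theorem.

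*Step 3: Necessity.* If every such $D$ is a singleton, then $W$ is trivial. Suppose some $D$ has at least two elements. Case (i) of Lemma 5 gives C2, so assume case (ii).

First let the samples in $D$ come from different sources. All $c_a$ are positive, so we can rescale those sources to get $u_a=u_a^*=\sqrt{c_a}$. The reflection $R$ is then orthogonal on $\mathbb R^D$.

In the case $\frac14(1,1,2)$, let $c$ be the third sample and replace $R$ by $RR_cR$. This reflection acts on the first two samples, with normal $[1,1]^\intercal/\sqrt2$. In every case we now have a normal from (5). Apply Lemma 1(b,c) to the closure of the group generated by this reflection and the flips on its support. The resulting diagonal $Q$ corresponds to adding independent Gaussian variables, so C3 holds.

Now let $D$ contain two samples of one source. Choose such a pair $a,a'$ with the largest lag $h$, with $a'$ the later sample. Since $W$ commutes with the shift,

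$$u^*(Z^hu)=0.\tag{12}$$

The pair $a,a'$ contributes a nonzero term to (12). So $D$ contains a second pair $b,b'$ of samples of one source at lag $h$. By maximality of $h$, it belongs to another source. Thus $D=\{a,b,a',b'\}$, and all four numbers $c_a,c_b,c_{a'},c_{b'}$ equal $1/4$.

Rescale the two sources so that $u_a=u_b=1$. Equation (12) then gives $u_{a'}=-u_{b'}$. Take $T=\{a,b\}$ in (9). Since $c_T=\frac12$,

$$\tilde RR=I-4v\otimes v^*-4w\otimes w^*.$$

Let $P_k$ exchange the two samples obtained by shifting $a$ and $b$ by $kh$. The last formula says that $R_T\tilde RR=P_0P_1$. Shifting and multiplying shows that $P_0P_k$ is a symmetry for every $k\geq1$.

If $\xi$ is finitely supported and $k$ is large, then $P_k\xi=\xi$. Lemma 1(a) gives

$$\Phi(P_0\xi)=\Phi(\xi)\,e^{q_k(\xi_a,\xi_b)}.$$

Restricting to sequences supported on $\{a,b\}$ shows that $q_k$ does not depend on $k$. By continuity, $P_0$ is a symmetry. It is an orthogonal reflection of two samples from different sources, so C3 holds as before.

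*Step 4: Sufficiency of C1.* Apply the all-pass filter $(z^{-h}-\frac12)/(1-\frac12z^{-h})$ to the source in (3). It commutes with multiplication by $\sigma$ and preserves the law of $g$. Hence it preserves the law of $S$. This filter and its inverse have geometrically decaying coefficients. Absorbing it into $\mathbf A$ gives a nontrivially different model with the same observations.

*Step 5: Sufficiency of C2 and C3.* Let $T$ be the set of samples involved, rescaled under C3. Call a matrix *monomial* if it is a scaled permutation. We choose a non-monomial matrix $Y$ on $T$ such that every $YR_aY^{-1}$, $a\in T$, is a symmetry:

- Under C2, take any non-monomial matrix that preserves $K_1\xi_a^2+K_2\xi_b^2$.
- Under C3, take the mirror $R$ itself if it is not monomial.
- If the mirror is monomial, it is a signed exchange of two samples. Take the rotation by $\pi/4$. It conjugates the two flips into $R$ and $R_aRR_a$.

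The maps $YR_aY^{-1}$ generate a finite group $\Gamma$. Let $Q$ be the form given by Lemma 1(c). The time translates of $T$ are disjoint, because its samples come from different sources.

Let $N^0$ be a Gaussian process independent of $S$. Take it independent across these translates, with characteristic function $e^{-Q}$ on each, and zero on the other sources. Then $S+N^0$ is stationary, and its law is invariant under $\Gamma$ and all its translates.

Let $\mathbf Y$ be the FIR filter that applies $Y$ on each translate and leaves the other sources unchanged. The process $S'=\mathbf Y^\intercal(S+N^0)$ satisfies A1, and

$$\mathbf AS+\mathbf AN^0=(\mathbf A\mathbf Y^{-\intercal})S'.$$

The filter $\mathbf Y^{-\intercal}$ is not trivial and $\mathbf A$ has a left inverse. So $S$ is non-separable. ∎

### Proof of Theorem 3

(a) The empirical version of $\Phi_X$ is Lipschitz on $\ell^1$ with constant $M^{-1}\sum_{t=1}^M\|X_t\|$. These constants are almost surely bounded. The ergodic theorem gives convergence to $\Phi_X$ at all finitely supported rational points. Convergence is therefore uniform on compact sets.

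On $\Theta$, both $F_\theta(\xi)$ and its empirical version are bounded by $e^{C\|\xi\|_1^2}$. The weights make (6) uniformly summable. Hence $J$ is continuous and $J_M\to J$ uniformly. Since $F_{\theta_*}=\Phi$, we have $J(\theta_*)=0$. Every limit point $\theta$ of minimizers thus has $J(\theta)=0$.

By continuity and shift invariance, $F_\theta$ is then invariant under every flip. Also $F_\theta\doteq\Phi\circ W$ with $W=(\mathbf{BA})^\intercal$, so (11) holds. Conditions C1–C3 fail, and Steps 2 and 3 above show that $W$ is trivial.

(b) Denote the brackets in (6) by $m_{ik}(\theta)$. Since $\mathsf E\|X_t\|<\infty$, they are continuously differentiable. Their values and gradients are locally bounded by $Ce^{C\|\xi^k\|_1^2}$, and their values vanish at $\theta_*$. Therefore

$$\nabla J(\theta)=2\mathbf G(\theta-\theta_*)+o(\|\theta-\theta_*\|),\qquad\mathbf G=\sum_{i,k}w_k\nabla m_{ik}(\theta_*)\nabla m_{ik}(\theta_*)^\intercal.$$

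It suffices to prove that $\mathbf G$ is positive definite.

Take a direction in its kernel. Put $L=(\dot{\mathbf B}\mathbf A)^\intercal$ and $\dot q(\xi)=\frac12\dot r(\mathbf A^{-\intercal}\xi)$. The derivative of $F_\theta$ in this direction is

$$\dot F(\xi)=d\Phi(\xi)[L\xi]+\Phi(\xi)\dot q(\xi).$$

All $m_{ik}$ have zero derivative in this direction, so $\dot F$ is invariant under every flip. The operator $K=L-R_aLR_a$, which has rank at most two, therefore satisfies

$$d\Phi(\xi)[K\xi]=\Phi(\xi)\big(\dot q(R_a\xi)-\dot q(\xi)\big).$$

Along $x\mapsto e^{xK}\xi$ this is a scalar linear differential equation for $\Phi$. Solving it gives $\Phi\circ e^{xK}\doteq\Phi$, so $K\in\mathfrak g$. By Lemma 1(b), $L_{ab}E_{ab}+L_{ba}E_{ba}\in\mathfrak g$ for all $a\ne b$.

If exactly one of the two coefficients is nonzero, Lemma 2 gives C1. If both are nonzero, Lemma 4 gives C1 or C2. Hence $L$ is diagonal. Then $K=0$ for every $a$, and the last display shows that $\dot q$ is diagonal as well. The tangent is trivial, so the direction is zero. ∎
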